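# Robust auctions under ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller runs a dominant-strategy auction knowing only that each bidder's prior, on a finite set of valuations, lies in a compact convex ambiguity set. With one bidder she can always guarantee the optimal revenue of the least favorable prior. We characterize the ambiguity sets for which this survives competition. If each set contains a prior that minimizes monopoly profit at every cost, as boxes do, then Myerson's auction for these priors is max-min optimal. This holds for any number of bidders and any polymatroid of allocations. It also allows correlation, provided each bidder's distribution given the other valuations stays in his set. For every other set, the guarantee fails in a single-item auction against one independent bidder with a suitable box. For a single item the shortfall is at most a fraction $1/e$. Finally, we give the optimal single-item auction in closed form for two independent, possibly non-identical bidders with valuations in $[0,1]$ and a known common mean.

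**Keywords** Auctions · Mechanism design · Ambiguity · Robust optimization · Polymatroids

**Mathematics Subject Classification** 90C47 · 91B03 · 91B26

## 1 Introduction

Pınar and Kızılkale [13] studied screening when the buyer's prior is only known to lie in an ambiguity set, and proposed auctions as the next step. With one buyer and a convex set, the minimax theorem supplies a least favorable prior, and the seller can guarantee what she would earn by knowing that prior. With several bidders this argument is unavailable, because product priors do not form a convex set. We ask which ambiguity sets keep the conclusion. The answer is suggested by a contrast in [13]: under box ambiguity one prior is the worst for all mechanisms, while under a mean constraint this is generally false.

There are $n$ bidders. Bidder $i$ has a valuation $v_i$ in a finite set $T_i\subset[0,\infty)$. His *ambiguity set* $P_i$ is a nonempty compact convex set of probability masses on $T_i$. An auction specifies allocations $A_i(v)\ge0$ and payments $p_i(v)$ such that

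$$\sum_{i\in S}A_i(v)\le\rho(S)\quad\text{for all } S\subseteq\{1,\dots,n\},\tag{1}$$

$$v_iA_i(v)-p_i(v)\ge\max\{0,\ v_iA_i(t,v_{-i})-p_i(t,v_{-i})\}\quad\text{for all } i \text{ and } t\in T_i.\tag{2}$$

The function $\rho$ is nondecreasing and submodular, with $\rho(\emptyset)=0$ and $\rho(\{i\})\le1$. This covers identical units, matroids and position auctions. A single item corresponds to $\rho(S)=\min\{1,|S|\}$.

It is standard [15] that (2) makes $A_i$ nondecreasing in $v_i$, and that the largest compatible payments are $p_i(v)=\sum_{t\le v_i}t\,\omega(t)$. Here $\omega(t)$ is the increment of $A_i(\cdot,v_{-i})$ at $t$, starting from zero. We always use these payments. Each bidder thus faces a lottery $\omega$ over posted prices that depends on the other bids.

We compare three values.

- $V_{\rm ind}$ is the largest revenue that an auction guarantees against all product priors $f_1\times\dots\times f_n$ with $f_i\in P_i$.
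- $V_{\rm cor}$ is the largest revenue that an auction guarantees against all joint distributions under which the law of $v_i$ given $v_{-i}$ lies in $P_i$ almost surely, for every $i$.
- $V^*=\min_{f_i\in P_i}\operatorname{Opt}(f_1,\dots,f_n)$, where $\operatorname{Opt}$ is the optimal revenue for a known product prior.

Clearly

$$V_{\rm cor}\le V_{\rm ind}\le V^*.\tag{3}$$

For a prior $f$ of one bidder, write $\bar f(t)=\Pr_f(v\ge t)$. The monopoly profit at cost $k\ge0$ is

$$\pi_f(k)=\max\Big\{0,\ \max_t\,(t-k)\bar f(t)\Big\}.$$

We call $f\in P$ a *least prior* of $P$ if $\pi_f(k)\le\pi_{f'}(k)$ for all $f'\in P$ and all $k\ge0$.

### 1.1 Related literature

The one-buyer problem is treated in [3,4,13]. Auctions with known means and unrestricted correlation are studied in [5,11,14], where exact optimality is obtained within restricted classes of auctions.

For two independent and identically distributed bidders with known mean and range, Bachrach and Talgam-Cohen [2] and Zhang [16] show that a second-price auction with a random reserve is max-min optimal. Open Question 3 of [2] asks for the optimal auction when the distributions need not be identical. Bachrach et al. [1] study the equality of the max-min and min-max values as a robust equivalence between dominant-strategy and Bayesian mechanisms. Chen and Yang [6] minimize optimal revenue by working with distributions of virtual values, a device we use in Proposition 2.

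Closest to our positive result is the strong revenue monotonicity theorem of Devanur, Huang and Psomas [8]. Under matroid constraints, Myerson's auction [12] for a product prior earns no less under any stochastically larger *product* prior. For independent bidders and matroids, Theorem 1 essentially follows from their theorem and Lemma 2. The new part is the treatment of correlation. Chen et al. [7] show that matroids are the only downward-closed constraints with this monotonicity. Gravin and Wang [10] study a different relaxation, $k$-wise independence, and obtain approximate guarantees.

### 1.2 Contributions

Our main result is a dichotomy. If every $P_i$ has a least prior, the three values in (3) coincide and Myerson's auction for the least priors attains them (Theorem 1). No symmetry or regularity is assumed. If a set has no least prior, then $V_{\rm ind}<V^*$ in a single-item auction against some bidder with box ambiguity (Theorem 2). For a single item and arbitrary ambiguity sets, $V_{\rm cor}\ge(1-1/e)V^*$ (Proposition 1).

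We then consider one item and two bidders with valuations in $[0,1]$ and known means. For equal means we construct an optimal auction, which answers the question of [2] in that case (Theorem 3). Its guarantee needs only a bound on conditional means. If one mean is fixed and the other is small enough, then $V_{\rm ind}<V^*$ (Proposition 2).

## 2 The optimal auction when least priors exist

We first recall Myerson's construction in a convenient form. Fix a prior $f$ of one bidder. The function $\pi_f$ is convex, piecewise linear and eventually zero, with slopes in $[-1,0]$. Write its nonzero pieces as

$$\pi_f(k)=(t_l-k)\bar f(t_l)\quad\text{on }[\varphi_{l-1},\varphi_l],\qquad 0=\varphi_0<\varphi_1<\dots<\varphi_r.$$

Then $t_1<\dots<t_r$, and we call these the *critical prices*. The (ironed) *virtual value* $\varphi(t)$ is $\varphi_l$ if $t_l$ is the largest critical price not exceeding $t$, and is $0$ if there is none.

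The function $y(\tau)=\Pr_f(\varphi(v)>\tau)$ is minus the right derivative of $\pi_f$, so $\pi_f(k)=\mathbb E(\varphi(v)-k)^+$. Taking $k=\varphi(t)$ gives

$$t\bar f(t)\le \mathbb E[\varphi(v);\,v\ge t]=\int_0^\infty\min\{\bar f(t),y(\tau)\}\,d\tau,\tag{4}$$

with equality when $t$ is critical.

Now fix priors $f_1,\dots,f_n$. List the critical prices of all bidders by decreasing virtual value, breaking ties arbitrarily. Call the entries *steps* $s=1,\dots,m$. Step $s$ belongs to a bidder $i(s)$ and carries a price, now written $t_s$. Let $H_s$ be the set of bidders whose bid reaches one of their own prices among the first $s$ steps. For $i=i(s)$ put

$$x_s=\rho(H_s\cup\{i\})-\rho(H_s\setminus\{i\}).$$

This number depends only on $v_{-i}$. By submodularity it is nonincreasing along the steps of bidder $i$.

In *Myerson's auction*, a bidder who enters $H$ at step $s$ receives $x_s$ and pays

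$$\sum_{s'\ge s:\ i(s')=i(s)}t_{s'}\,\big(x_{s'}-x_{\operatorname{next}(s')}\big).\tag{5}$$

Here $\operatorname{next}(s')$ is his next step, and $x_{\operatorname{next}(s')}=0$ after his last one. The other bidders receive and pay nothing. Condition (2) holds because (5) describes a lottery over prices. Condition (1) holds by submodularity, with equality for every $S=H_s$.

**Lemma 1** (Myerson [12]) *Myerson's auction is optimal for $f_1\times\dots\times f_n$, and*

$$\operatorname{Opt}(f_1,\dots,f_n)=\int_0^\infty\mathbb E\,\rho(\{i:\varphi_i(v_i)>\tau\})\,d\tau .$$

*Proof* By (4), any auction earns at most $\mathbb E\sum_i\varphi_i(v_i)A_i(v)$. By (1), this is at most the integral. Myerson's auction makes both bounds tight, since it uses only critical prices and each set $\{i:\varphi_i(v_i)>\tau\}$ is empty or is one of the $H_s$. $\square$

**Lemma 2** *If $f$ is a least prior of $P$, then $\bar f'(t)\ge\bar f(t)$ for every $f'\in P$ and every critical price $t$ of $f$.*

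*Proof* At a cost $k$ interior to its piece, $t$ is the unique optimal price for $f$. It remains optimal for $(1-\eta)f+\eta f'\in P$ when $\eta>0$ is small. If $\bar f'(t)<\bar f(t)$, this mixture has a smaller profit at $k$ than $f$, a contradiction. $\square$

The next lemma is the key step. It is not a pointwise statement, because the revenue of Myerson's auction can fall when a bid rises.

**Lemma 3** *Let $G$ be a joint distribution such that $\Pr_G(v_i\ge t\mid v_{-i})\ge\bar f_i(t)$ almost surely, for every $i$ and every critical price $t$ of $f_i$. Then Myerson's auction for $f_1,\dots,f_n$ earns at least $\operatorname{Opt}(f_1,\dots,f_n)$ under $G$.*

*Proof* Let $y_i^s$ be the value of $\bar f_i$ at the price of bidder $i$'s last step up to $s$, and $0$ if he has had no step. By (4),

$$t_s=\int_0^\infty\theta_s(\tau)\,d\tau,\qquad \theta_s(\tau)=\min\{1,\ y_i(\tau)/y_i^s\},\qquad i=i(s).$$

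With the $x_s$ held fixed, (5) is linear in the prices. Fix $\tau$, and let $r_\tau(v)$ be the total payment when each $t_s$ in (5) is replaced by $\theta_s(\tau)$. By Lemma 1 it suffices to prove

$$\mathbb E_G\, r_\tau\ \ge\ \mathbb E\,\rho(Z),\tag{6}$$

where $Z$ contains each $i$ independently with probability $y_i(\tau)$.

Let $s_0$ be the number of steps with virtual value above $\tau$, so that $y_i^{s_0}=y_i(\tau)$. Draw $v$ from $G$, and run the following auxiliary process with coins independent of $v$. All bidders are *active* through step $s_0$. At a step $s>s_0$, bidder $i=i(s)$, if active, stays active with probability $y_i^{s-1}/y_i^s$. Otherwise he *retires* for good. The probabilities telescope, so $i(s)$ is active after step $s$ with probability $\theta_s(\tau)$.

Let $U_s$ be the set of bidders active after step $s$, and put $D_s=H_s\setminus U_s$. Then $D_{s_0}=\emptyset$, and $D_s$ can differ from $D_{s-1}$ only by the addition of $i(s)$. Let $I_s$ be the indicator that it does.

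Replace $\theta_{s'}(\tau)$ in a bidder's payment by the indicator that he is active after step $s'$. This preserves the expectation. The sum then telescopes to his allocation, minus $x_s$ if he joins $D$ at step $s$. Adding over the bidders gives

$$\mathbb E_G\,r_\tau=\mathbb E\,\rho(H_m)-\sum_{s>s_0}\mathbb E[I_sx_s].\tag{7}$$

Using fresh randomness, let $Z_s$ contain each $j\in U_s$ independently with probability $y_j^s$. We need two facts.

(a) *For $s>s_0$, $\mathbb E\,\rho(D_{s-1}\cup Z_s)=\mathbb E\,\rho(D_{s-1}\cup Z_{s-1})$.* Indeed, condition on $v$ and the earlier coins. If $i=i(s)$ is active before step $s$, he belongs to $Z_s$ with probability $(y_i^{s-1}/y_i^s)\,y_i^s=y_i^{s-1}$. Nothing changes for the other bidders.

(b) *Given the coins up to step $s$ and the valuations of the bidders outside $U_s$, the set $H_s\cap U_s$ stochastically dominates $Z_s$.* To see this, reveal one active bidder $j$ at a time whether $j\in H_s$. Each conditional probability is an average of probabilities given $v_{-j}$, so it is at least $y_j^s$. The two sets can therefore be coupled so that $Z_s\subseteq H_s\cap U_s$.

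The information in (b) determines $D_{s-1}$, $D_s$ and $I_s$. If $I_s=1$, then $H_s\setminus\{i(s)\}=D_{s-1}\cup(H_s\cap U_s)$. Hence (b) and submodularity give

$$\mathbb E[I_sx_s]\le\mathbb E\big[\rho(D_s\cup Z_s)-\rho(D_{s-1}\cup Z_s)\big].$$

By (a), the right-hand sides telescope:

$$\sum_{s>s_0}\mathbb E[I_sx_s]\le\mathbb E\,\rho(D_m\cup Z_m)-\mathbb E\,\rho(Z).$$

Finally, (b) and monotonicity give $\mathbb E\,\rho(D_m\cup Z_m)\le\mathbb E\,\rho(H_m)$. Substituting in (7) proves (6). $\square$

**Theorem 1** *Suppose each $P_i$ has a least prior $f_i$. Then, for every $n$ and every $\rho$ as in (1),*

$$V_{\rm cor}=V_{\rm ind}=V^*=\operatorname{Opt}(f_1,\dots,f_n),$$

*and Myerson's auction for $f_1,\dots,f_n$ attains both max-min values.*

*Proof* By Lemmas 2 and 3, this auction earns at least $\operatorname{Opt}(f_1,\dots,f_n)\ge V^*$ under every distribution in the definition of $V_{\rm cor}$. Now use (3). $\square$

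A *box* is a nonempty set of probability masses defined by bounds $l(t)\le f(t)\le u(t)$. As in [13], start from $l$ and assign the remaining mass to the lowest valuations first, up to $u$. This minimizes all tails at once, so it is a least prior. Kolmogorov and total variation balls of radius $\epsilon$ also have least priors, obtained by moving the highest $\epsilon$ of the reference mass to the lowest valuation.

The hypothesis of Lemma 3 cannot be weakened to stochastic dominance of the joint distribution. Take one item, $f_1$ uniform on $\{2,3\}$ and $f_2$ uniform on $\{0,3/2\}$. Myerson's auction earns $2$ at $(2,0)$ and $3/2$ at $(2,3/2)$. Moving mass from the first profile to the second lowers its revenue.

## 3 Ambiguity sets without a least prior

In this section there is a single item. Lemma 1 then reads $\operatorname{Opt}=\mathbb E\max_i\varphi_i(v_i)$. For two bidders,

$$\operatorname{Opt}(f_1,f_2)=\mathbb E\big[\varphi_2+\pi_{f_1}(\varphi_2)\big]=\mathbb E\big[\varphi_1+\pi_{f_2}(\varphi_1)\big].\tag{8}$$

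Let bidder 1 have ambiguity set $P$, and put $R(k)=\min_{f\in P}\pi_f(k)$. We say that $P$ is *compatible with boxes* if $V_{\rm ind}=V^*$ whenever the only other bidder has a box, on any finite set of valuations.

We test $P$ against an opponent whose high valuations may be either very rare or very likely. The first possibility determines the prices offered to bidder 1. The second then restricts the profit functions in $P$.

**Lemma 4** *Let $P$ be compatible with boxes. Let $0<b<K$ with $R(K)>0$, and put $C=e^{K/b}(1/b+1/R(K))$. For each $\kappa\in[b,K]$ there is $f^\kappa\in P$ with $\pi_{f^\kappa}(\kappa)=R(\kappa)$ such that*

$$\pi_{f^\kappa}(k)-\pi_{f'}(k)\le C\int_\kappa^k\big(\pi_{f'}(s)-\pi_{f^\kappa}(s)\big)^+ds\qquad\text{for all } f'\in P,\ k\in[\kappa,K].\tag{9}$$

*Proof* The case $\kappa=K$ is trivial. Otherwise take a large integer $J$ with $\delta=(K-\kappa)/J<1/2$. Give bidder 2 the valuations

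$$t_j=\kappa+j\delta+\frac{\delta^2}{1-\delta},\qquad j=0,\dots,J,$$

and let $g$ be the prior with $\bar g(t_j)=\delta^j$. Its virtual values are $k_j=\kappa+j\delta$ for $j<J$, and $k_J=t_J$. His box consists of all masses that are at least $g(t_j)$ at each $t_j$ with $j\ge1$. Its least prior is $g$. The number $B=\max\{\max T_1,K+1\}$ bounds all valuations.

By (8), there is $f\in P$ with

$$V^*=\operatorname{Opt}(f,g)=\sum_jg(t_j)\big(k_j+\pi_f(k_j)\big).$$

Since $g(t_0)=1-\delta$,

$$(1-\delta)(\kappa+\pi_f(\kappa))\le V^*\le(1-\delta)(\kappa+R(\kappa))+\delta B.\tag{10}$$

By hypothesis and compactness, some auction guarantees $V^*$. Under $f\times g$, bidder 2 pays at most $\mathbb E[\varphi_2A_2]\le\mathbb E[\varphi_2(1-A_1)]$. The revenue is therefore at most

$$\sum_jg(t_j)\Big(k_j+\mathbb E_f\big[p_1(\cdot,t_j)-k_jA_1(\cdot,t_j)\big]\Big)\le V^*.$$

Equality must hold, so the lottery offered to bidder 1 when $v_2=t_j$ is optimal for $f$ at cost $k_j$. For $j<J$, every price $t$ in this lottery satisfies

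$$(t-k_j)\bar f(t)=\pi_f(k_j)\ge R(K).$$

Fix $f'\in P$, and put

$$\Delta_j=\pi_{f'}(k_j)-\pi_f(k_j),\qquad X_j=\mathbb E_{f'}A_1(\cdot,t_j),\qquad W_j=1-X_j-\mathbb E_{f'}A_2(\cdot,t_j)\ge0.$$

For the prices $t$ just described, $t-k_j\ge R(K)$, and so $\bar f'(t)\le\bar f(t)+\Delta_j^+/R(K)$. If $j\ge1$, using the price $t$ at cost $k_{j-1}$ also gives $\delta\bar f(t)\le\pi_f(k_{j-1})-\pi_f(k_j)$. Consequently, for $j<J$,

$$\delta\sum_{l<j}X_l\le\delta+\pi_f(\kappa)-\pi_f(k_j)+\frac{\delta}{R(K)}\sum_{l<j}\Delta_l^+.$$

Let $r_j$ be the revenue when $v_1\sim f'$ and $v_2=t_j$. Bidder 1 pays at most $\pi_{f'}(k_j)+k_jX_j$, and bidder 2 pays

$$t_j(1-X_j-W_j)-\delta\sum_{l<j}(1-X_l-W_l).$$

Adding these, and using $b\le k_j\le t_j\le k_j+\delta$, we obtain

$$r_j\le\kappa+\pi_f(\kappa)+\Delta_j-bW_j+\delta\sum_{l<j}\Big(\frac{\Delta_l^+}{R(K)}+W_l\Big)+2\delta.$$

The box allows the mass $1-\delta$ at $t_0$ to be moved to $t_j$. Thus $(1-\delta)r_j+\delta B\ge V^*$, and (10) gives $r_j\ge\kappa+\pi_f(\kappa)-2B\delta$. Combining the two bounds,

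$$bW_j-\Delta_j\le S_j:=(2B+2)\delta+\delta\sum_{l<j}\Big(\frac{\Delta_l^+}{R(K)}+W_l\Big).$$

In particular $W_j\le(S_j+\Delta_j^+)/b$, so

$$S_{j+1}\le(1+\delta/b)S_j+\delta\big(1/b+1/R(K)\big)\Delta_j^+.$$

Iterating yields

$$-\Delta_j\le S_j\le e^{K/b}(2B+2)\delta+C\delta\sum_{l<j}\Delta_l^+.$$

Let $J\to\infty$ along a subsequence on which $f$, which does not depend on $f'$, converges to some $f^\kappa$. The profit functions are 1-Lipschitz and converge uniformly. The last inequality therefore gives (9), and (10) gives $\pi_{f^\kappa}(\kappa)=R(\kappa)$. $\square$

**Theorem 2** *An ambiguity set is compatible with boxes if and only if it has a least prior. In particular, if $P_1$ has no least prior, there is a box $P_2$ on a finite set of valuations for which the single-item auction has $V_{\rm ind}<V^*$.*

*Proof* Sufficiency follows from Theorem 1. Conversely, let $P$ be compatible with boxes. If $R(0)=0$, a minimizer at cost $0$ has zero profit at every cost and is a least prior. Otherwise let $k^*>0$ be the smallest zero of $R$, and apply Lemma 4 with $0<b<K<k^*$.

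For $b\le\kappa<\kappa+\eta\le K$, put $\Delta=\pi_{f^{\kappa+\eta}}-\pi_{f^\kappa}$. This function is 1-Lipschitz and satisfies $\Delta(\kappa)\ge0\ge\Delta(\kappa+\eta)$. Hence $|\Delta|\le\eta$ on $[\kappa,\kappa+\eta]$. Apply (9) once to $f^\kappa$ and once to $f^{\kappa+\eta}$. For $k\in[\kappa+\eta,K]$ this gives

$$|\Delta(k)|\le C\eta^2+C\int_{\kappa+\eta}^k|\Delta(s)|\,ds.$$

By Gronwall's inequality, $|\Delta(k)|\le Ce^{CK}\eta^2$.

Now fix $k\in(b,K]$, divide $[b,k]$ into $M$ equal intervals, and add the resulting estimates:

$$|\pi_{f^b}(k)-R(k)|=|\pi_{f^b}(k)-\pi_{f^k}(k)|\le Ce^{CK}K^2/M.$$

As $M$ is arbitrary, $\pi_{f^b}=R$ on $[b,K]$. Let $b\downarrow0$ and $K\uparrow k^*$. Any limit point $f$ of these priors has $\pi_f=R$ on $[0,k^*]$, and both functions vanish afterwards. So $f$ is a least prior. $\square$

Theorem 2 applies to two of the specifications in [13].

- *Mean constraint.* Let the valuations be positive, and fix the mean at a valuation $\alpha$ other than the smallest and the largest. Only the point mass at $\alpha$ has zero profit at cost $\alpha$. Every other member has a smaller profit at cost $0$. So there is no least prior.
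- *Euclidean ball.* Let the reference prior have full support and a critical price other than the two extreme valuations. Throughout a small ball, this price and the largest valuation are both critical. Their tails are minimized at different points of the ball, so Lemma 2 rules out a least prior.

The gap is nevertheless bounded. The following proof combines the one-buyer minimax theorem with the decreasing thresholds of Ehsani et al. [9].

**Proposition 1** *For a single item, any $n$ and any ambiguity sets, a randomized sequential posted price mechanism shows that $V_{\rm cor}\ge(1-1/e)V^*$.*

*Proof* Put $R_i(k)=\min_{f\in P_i}\pi_f(k)$. Since $\max_i\varphi_i\le k+\sum_i(\varphi_i-k)^+$, we have $V^*\le k+\sum_iR_i(k)$ for all $k\ge0$. By the minimax theorem, some lottery over prices has profit at least $R_i(k)$ at cost $k$ against all of $P_i$. These lotteries can be chosen measurably in $k$.

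Visit the bidders at independent uniform times in $[0,1]$. A bidder visited at time $s$ is offered his lottery for the cost $k(s)=V^*(1-e^{s-1})$, provided the item is unsold. Let $q(s)$ be the probability that it is unsold at time $s$.

Given that bidder $i$ is visited at $s$, the item is available with probability at least $q(s)$. This event depends only on the other bidders. Conditionally on it, the law of $v_i$ therefore lies in $P_i$. Splitting each payment into cost and profit, we find that the revenue is at least

$$-\int_0^1k\,dq+\int_0^1q\,(V^*-k)\,ds=k(0)+\int_0^1q\,(k'+V^*-k)\,ds=(1-1/e)V^*.\qquad\square$$

## 4 The optimal auction under mean constrained ambiguity

Theorem 2 leaves room for equality against particular opponents. We now consider one item and two bidders whose valuations range over all of $[0,1]$, with known means in $(0,1)$. Payments take the form $p_i(v)=v_iA_i(v)-\int_0^{v_i}A_i(t,v_{-i})\,dt$.

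Put $h(y)=y(1-\ln y)$. For a mean $\mu_i$, define $a_i\in(0,1)$ by $h(a_i)=\mu_i$. Let $F_i$ be the distribution on $[a_i,1]$ with tail $a_i/t$. It has mean $\mu_i$ and an atom of mass $a_i$ at $1$. No price earns more than $a_i$ from it. Hence, under $F_1\times F_2$, every auction earns at most

$$\mathbb E\sum_iA_i(v)\mathbf 1\{v_i=1\}\le1-(1-a_1)(1-a_2).\tag{11}$$

Suppose first that both means equal $\mu$, and write

$$a=a_1=a_2,\qquad L=\ln(1/a),\qquad \lambda=(1-a)/L,\qquad c=2a-a^2.$$

Note that $\mu-a=aL$. The auction of [2,16] guarantees $c$ when the bidders are independent and identically distributed. We construct one that does not need identical distributions.

For $w\in(a,1]$ define

$$N(w)=\int_a^w(1-t)\,dt,\qquad D(w)=\int_a^w\ln(1/t)\,dt=h(w)-\mu,$$

$$\Gamma(w)=N(w)/D(w),\qquad \gamma(w)=\Gamma(w)-w\Gamma'(w).$$

The function $\Gamma$ extends analytically to $[a,1]$, with $\Gamma(a)=\lambda$ and $\Gamma'(1)=0$. The next estimate is proved in the Appendix.

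**Lemma 5** *We have $3\lambda/4\le\gamma(a+)\le\lambda$, and $0\le\gamma'\le3\lambda/(4aL)$ on $(a,1]$.*

On $[0,a]$, let $\gamma$ be the constant $\gamma_0=c/(aL)-\gamma(a+)$. Since $\lambda\le c/(2aL)$, we have $\gamma_0\ge c/(2aL)\ge\gamma(a+)$.

The auction is as follows. Let $v$ be the higher bid, $w$ the lower bid, and $z=\max\{w,a\}$. If $v\le a$, there is no sale. Otherwise the higher bidder pays

$$r(v,w)=c+(v-\mu)\gamma(w)+(z-\mu)\gamma(v)\tag{12}$$

and receives the item with probability

$$A(v,w)=\frac{r(v,w)}{v}+\int_z^v\frac{r(t,w)}{t^2}\,dt.\tag{13}$$

The lower bidder receives and pays nothing. In a tie, both quantities are split equally.

**Theorem 3** *For two bidders with valuations in $[0,1]$ and $\mu\in(0,1)$, the auction (12)–(13) satisfies (1) and (2). It earns at least $2a-a^2$ under every joint distribution with $\mathbb E[v_1\mid v_2]\ge\mu$ and $\mathbb E[v_2\mid v_1]\ge\mu$. In particular, it is max-min optimal for two independent bidders with common mean $\mu$, and $V_{\rm cor}=V_{\rm ind}=V^*=2a-a^2$.*

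*Proof* By Lemma 5,

$$\partial_vr(v,w)=\gamma(w)+(z-\mu)\gamma'(v)\ge\gamma(a+)-aL\gamma'(v)\ge0.$$

For $w\le a$, the choice of $\gamma_0$ gives $r(a+,w)=0$. For $w>a$, the same derivative bound shows that $r(w,w)$ is nondecreasing, starting from $c-2aL\gamma(a+)\ge0$. Thus $r(\cdot,w)$ is nonnegative and nondecreasing.

By (13), $v\,\partial_vA=\partial_vr$, and the jump of $r$ at $z$ is $z$ times the jump of $A$. So $A$ is nondecreasing and $r$ is the associated payment. This proves (2).

For (1), it suffices to show that $A(1,w)=1$. Since $(\Gamma(t)/t)'=-\gamma(t)/t^2$ and $\gamma(1)=\Gamma(1)$, formula (13) gives

$$zA(1,w)=c+D(z)\gamma(w)+(z-\mu)\Gamma(z).$$

If $w\le a$, the right side is $c-aL\lambda=a=z$. If $w=z>a$, the identity $D(z)\Gamma'(z)=1-z-\Gamma(z)\ln(1/z)$ reduces it to $c+2N(z)-z(1-z)=z$.

Finally, at every profile the revenue is at least

$$c+(v_1-\mu)\gamma(v_2)+(v_2-\mu)\gamma(v_1).\tag{14}$$

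If the higher bid exceeds $a$, this follows from (12) and $\gamma\ge0$. Otherwise (14) is at most $c-2aL\gamma_0\le0$. The conditional mean bounds make the expectation of (14) at least $c$. The matching upper bound is (11). $\square$

Some restriction on the means is necessary.

**Proposition 2** *For two independent bidders on $[0,1]$ with means $\mu_1,\mu_2\in(0,1)$, we have $V^*=1-(1-a_1)(1-a_2)$. For each fixed $\mu_1$, we have $V_{\rm ind}<V^*$ when $\mu_2$ is small enough.*

*Proof* First take finitely supported priors. By (4), the valuation of bidder $i$ at upper quantile $q$ is at most $\int_0^1\min\{1,y_i(\tau)/q\}\,d\tau$. Integrating over $q$ gives $\mu_i\le\int_0^1h(y_i(\tau))\,d\tau$. Now

$$1-h(y)=\sum_{j\ge2}\frac{(1-y)^j}{j(j-1)}$$

is an increasing convex function of $(1-y)^2$. Jensen's inequality gives $\int_0^1(1-y_i)^2\le(1-a_i)^2$. By Cauchy–Schwarz,

$$\operatorname{Opt}=1-\int_0^1(1-y_1)(1-y_2)\,d\tau\ge1-(1-a_1)(1-a_2).$$

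Rounding bids down to finer and finer grids extends this to all priors. Together with (11), it determines $V^*$.

For the second claim, write $F_1=\theta F'+(1-\theta)F''$ with $0<\theta<1$, where both parts have mean $\mu_1$ and $F'$ has no mass at $1$. For $F'$ one can take $F_1$ conditioned on a suitable interval around $\mu_1$. Fix $w=\theta a_1/4$.

Suppose that $V_{\rm ind}=V^*=a_1+(1-a_1)a_2$ along a sequence $\mu_2\to0$. For each term choose an auction guaranteeing $V^*-a_2^2$, which is eventually at least $a_1$. Under $F_1\times F_2$, inequality (11) is then tight up to $a_2^2$. Since $A_2(1,\cdot)$ is nondecreasing,

$$a_1a_2(1/w-1)A_2(1,w)\le a_2^2,$$

so $A_2(1,w)\to0$.

Let $X(t)$ and $Y(t)$ be the allocation and payment of bidder 2, averaged over $v_1\sim F_1$. Bidder 1 pays at most $a_1$ on average. Testing against the prior on $\{0,t\}$ with mean $\mu_2$ gives $Y(t)\ge(1-a_1-a_2)a_2t/\mu_2$ for $t\ge\mu_2$. Hence

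$$X(w)\ge\int_{\mu_2}^w\frac{Y(t)}{t^2}\,dt\ge(1-a_1-a_2)\frac{\ln(w/\mu_2)}{1+\ln(1/a_2)}\longrightarrow1-a_1.$$

It follows that $\mathbb E_{F_1}[A_1(v_1,w);\,v_1<1]\to0$. So the revenue when $v_1\sim F'$ and $v_2=w$ is at most $w+o(1)\le a_1/2$.

Let $r'$ and $r''$ be the revenues at $v_2=0$ under $F'$ and $F''$. Pairing $F'$ with the prior on $\{0,w\}$, and $F''$ with the prior on $\{0,1\}$, gives

$$r'\ge a_1+\frac{\mu_2a_1}{2w},\qquad r''\ge a_1-\mu_2.$$

Thus $\theta r'+(1-\theta)r''\ge a_1+\mu_2$. This is impossible, since no price earns more than $a_1$ from $F_1$. $\square$

## 5 Concluding remarks

On finite valuation sets, the ambiguity sets with a least prior form the largest family that contains the boxes and has $V_{\rm ind}=V^*$ in every auction. Within this family the robust auction is a Myerson auction, and allowing correlation within the conditional bounds costs the seller nothing.

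We have not determined the max-min auction when there is a gap, nor the best constant in Proposition 1. It also remains open whether Theorem 3 extends to three or more bidders with a common mean.

## Appendix

### Proof of Lemma 5

Write $\ell=\ln(1/w)$. Differentiating $D\Gamma=N$ three times gives

$$D\Gamma'+\ell\Gamma=1-w,\qquad D\Gamma''+2\ell\Gamma'=\frac\Gamma w-1,\qquad D\Gamma'''+3\ell\Gamma''=-\frac Q{w^2},\tag{15}$$

where $Q=\Gamma-3w\Gamma'$. We shall use $D<w(1+\ell)$ and the elementary bound $1/x-1/(e^x-1)\le1/2$ for $x>0$.

*Step 1: the elasticity $\varepsilon=w\Gamma'/\Gamma$ lies in $[0,1/3)$.* The number $\Gamma(w)$ is a weighted average over $[a,w]$ of the increasing function $(1-t)/\ln(1/t)$, so $\varepsilon\ge0$. At the endpoints,

$$\varepsilon(a)=\frac12\Big(\frac1L-\frac1{e^L-1}\Big)\le\frac14,\qquad \varepsilon(1)=0.$$

This proves the bounds on $\gamma(a+)=\lambda(1-\varepsilon(a))$.

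With $u=w/(1-w)=1/(e^\ell-1)$, the first two identities in (15) give

$$w\varepsilon'=\varepsilon-\varepsilon^2-u\varepsilon+\frac wD\,(1-2\ell\varepsilon-u\ell).$$

Suppose $\varepsilon=1/3$ at some point. The last bracket is then negative, since $1-u\ell\le\ell/2$. Hence

$$(1+\ell)\,w\varepsilon'\le\frac{11-4\ell}9-\frac{u(1+4\ell)}3=\frac u9\,\psi(\ell),\qquad \psi(\ell)=(11-4\ell)e^\ell-14-8\ell.$$

We have $\psi(0)=-3$ and $\psi'\le4e^{3/4}-8<1$, so $\psi<0$ on $[0,11/4]$. It is plainly negative beyond $11/4$. Thus $\varepsilon'<0$ wherever $\varepsilon=1/3$, and $\varepsilon$ never reaches $1/3$. Consequently

$$0<Q\le\Gamma\le\lambda(w/a)^{1/3}.\tag{16}$$

*Step 2: the lower bound.* By (15), $(D^3\Gamma'')'=-D^2Q/w^2\le0$. As $D(a)=0$, we get $\Gamma''\le0$. So $\xi:=\gamma'=-w\Gamma''\ge0$.

*Step 3: the upper bound.* The third identity in (15) becomes

$$wD\,\xi'=Q-(3w\ell-D)\,\xi.\tag{17}$$

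We bound $\xi$ at a point $w$ where it attains its maximum on $[a,1]$.

If $w=a$, then (17) gives $\xi=Q/(3aL)\le\lambda/(3aL)$.

If $w$ is interior and $\ell\ge3/2$, then $\xi'=0$ and

$$3w\ell-D\ge\tfrac43w\ell\ge\tfrac43aL(w/a)^{1/3}.$$

The last inequality holds because $t^{2/3}\ln(1/t)$ increases up to $e^{-3/2}$. By (16) and (17), $\xi\le3\lambda/(4aL)$.

If $w$ is interior and $\ell<3/2$, differentiating (17) gives

$$0\ge wD\,\xi''=2\big((3-\ell)\xi-\Gamma'\big).$$

With $d=L-\ell\ge0$, Step 1 then yields

$$\xi\le\frac23\Gamma'\le\frac{2\lambda}{9aL}(\ell+d)e^{-2d/3}\le\frac\lambda{3aL}.$$

If $w=1$, then (15) gives

$$\xi=\frac{D(1)-N(1)}{D(1)^2}=\frac{\sinh L-L}{a\,(e^L-1-L)^2}.$$

Comparing power series shows that $e^L-1-L$ is at least $(1+3/L)(\sinh L-L)$, and also at least $L^2(L+3)/6$. Therefore

$$aL\,\xi\le\frac6{(L+3)^2}\le\frac3{4(1+L)}\le\frac{3\lambda}4.$$

The middle inequality is equivalent to $(L-1)^2\ge0$, and the last one to $e^L\ge1+L$. $\square$
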